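# A maximum principle for the gradient along perturbed convex descent in finite dimension, and the stability of dry friction thresholds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The norm of the gradient decreases along the steepest descent of a convex function. Threshold effects in dry friction dynamics rest on this property, which errors or a change of metric destroy. We show that in $\mathbb R^n$ it survives up to a constant, for every proper lower semicontinuous convex function. If a trajectory or a sequence satisfies a uniform angle condition whenever its subgradient has norm above $\delta$, then the subgradient never exceeds a constant times the larger of $\delta$ and its initial norm. The constant depends only on $n$ and on the angle. In particular, $\dot x+\partial f(x)\ni g$ has maximal $L^\infty$-regularity in finite dimension, and we show that its best constant grows exponentially with $n$. We also study the worst relative increase of the gradient caused by an error of relative size $\varepsilon\to0$. It is zero for $n=1$, asymptotic to $2\pi\varepsilon$ for $n=2$, of exact order $1/\log^2(1/\varepsilon)$ for $n=3$, and bounded away from zero for $n\ge4$. Applications concern pointwise convergence rates, dry friction thresholds, and the last iterate of descent algorithms.

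Mathematics Subject Classifications: 34A60, 34G25, 37N40, 47H05, 65K05, 90C25.

Key words and phrases: convex optimization; perturbed gradient flow; maximal regularity; angle condition; dry friction; critical values.

## 1 Introduction

In a descent method, the gradient is the quantity that one can observe. It governs stopping rules, and in systems with dry friction it decides which regime is in force. Adly, Attouch and Le [2] made this role explicit for the system

$$\text{(DRYAD)}\qquad \gamma\big(\dot x+\beta\nabla f(x)\big)+\partial\varphi\big(\dot x+\beta\nabla f(x)\big)+\nabla f(x)\ni0,\qquad \varphi=r\|\cdot\|.$$

Taking $\nabla f(x)$ as the unknown, they showed for smooth convex $f$ that its norm decreases and tends to zero. Once it has passed below $r$, the dynamic is a gradient flow forever. They asked about nonsmooth objectives, about discrete versions, and about convergence rates for the perturbed gradient flow [2, Remark 2.1 and Section 7]. These questions share one difficulty, which is the subject of this paper.

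*If the gradient is small at one instant, does it remain small when the descent is inexact?*

Energy estimates control only time averages of the gradient, so they do not give an answer.

Throughout the paper, $\mathbb R^n$ carries its Euclidean structure, and our only standing assumption is that

$$f:\mathbb R^n\to\mathbb R\cup\{+\infty\}\ \text{ is proper, convex and lower semicontinuous.}$$

The slope $|\partial f|(x)=\operatorname{dist}(0,\partial f(x))$ is a lower semicontinuous function of $x$.

Our first result (Theorems 2.1 and 2.2) is a maximum principle that requires no equation. Let $\xi(t)\in\partial f(x(t))$, and suppose that the cosine of the angle between $\dot x$ and $-\xi$ is at least $c>0$ whenever $\|\xi\|>\delta$. Then

$$\|\xi(t)\|\le C(n,c)\,\max\{|\partial f|(x(0)),\ \delta\}.$$

There is a parallel statement for sequences. The constant is doubly exponential in $n$, and for small $c$ this cannot be avoided.

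Our second result concerns the perturbed gradient flow

$$\text{(PGF)}\qquad \dot x(t)+\xi(t)=g(t),\qquad \xi(t)\in\partial f(x(t))\quad\text{for a.e. }t\in[0,T],$$

with $x\in H^1(0,T;\mathbb R^n)$. For $0<\varepsilon\le1$, define the amplification factor

$$\mathcal A_n(\varepsilon)=\sup\big\{\|\xi\|_{L^\infty(0,T)}:\ |\partial f|(x(0))\le1,\ \|g\|_{L^\infty(0,T)}\le\varepsilon\big\},$$

where the supremum runs over all $f$, all $T$ and all solutions. Theorem 3.1 gives the following picture.

| Dimension | Amplification factor |
|---|---|
| $n=1$ | $\mathcal A_1(\varepsilon)=1$ |
| $n=2$ | $\mathcal A_2(\varepsilon)=1+2\pi\varepsilon+o(\varepsilon)$ as $\varepsilon\to0$ |
| $n=3$ | $\mathcal A_3(\varepsilon)-1$ has exact order $1/\log^2(1/\varepsilon)$ as $\varepsilon\to0$ |
| $n\ge4$ | $\exp(\lfloor n/4\rfloor/800)\le\mathcal A_n(\varepsilon)\le2^{12n}+1$ for every $\varepsilon\in(0,1]$ |

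Thus bounded forcing and finite initial slope give a Lipschitz trajectory in every finite dimension, with a bound independent of $f$ and $T$. From dimension four on, however, arbitrarily small errors can multiply the gradient by a factor exponential in $n$. This effect is nonlinear. For a convex quadratic function, diagonalization gives $\|\xi\|\le1+\varepsilon\sqrt n$.

### 1.1 Some historical background

#### 1.1.1 The perturbed gradient flow

The basic theory is due to Brézis [9, Chapter III]. The slope is nonincreasing when $g=0$. If $g\in L^2$ and $f(x(0))<\infty$, there is a unique solution in $H^1$; see Arendt and Hauer [3] for a recent account. This solution is Lipschitz if $g$ has bounded variation and the initial slope is finite.

Boundedness of $g$ is not enough in infinite dimension. By Baillon's theorem [6] (see also [14]), a linear generator on a Hilbert space with maximal regularity in the supremum norm must be bounded. Our restriction to $\mathbb R^n$ is therefore necessary.

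For smooth convex $f$ on a Hilbert space, Attouch, Boţ and Nguyen [5, Theorem 1] obtain $\|\nabla f(x(t))\|=o(1/t)$ when $g$ is integrable and $\int t^2\|g\|^2dt<\infty$. Sharifnassab, Tsitsiklis and Golestani [15] bound the effect of perturbations on the state for polyhedral $f$, with a constant depending on $f$.

#### 1.1.2 Angle conditions

Angle conditions and their discrete counterparts are the usual framework for convergence proofs based on Łojasiewicz inequalities [1, 4, 8]. For convex functions, Manselli and Pucci [12] and Daniilidis, David, Durand-Cartagena and Lemenant [10] bound the length of exact gradient curves by their diameter times a dimensional constant. Our estimates are in the same spirit, but they concern the dual variable.

#### 1.1.3 Critical values

Whitney [16] constructed a function that is not constant on an arc of critical points. Besicovitch and Schoenberg [7] showed that a function on a planar arc is constant if its increments are bounded by the squared distance. Ferry [11] proved that the critical values of a distance function form a null set in $\mathbb R^2$ and $\mathbb R^3$, and that this fails in $\mathbb R^4$. Yomdin [17] developed a quantitative theory of near-critical values.

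The change of behavior at $n=4$ has the same geometric origin as Ferry's theorem. Our examples apply Whitney's idea to arcs of the type introduced by Osgood [13]. What we add is the link with gradient flows and the sharp estimate in the borderline dimension.

### 1.2 Contents

Section 2 proves the maximum principle under an angle condition. Section 3 states the theorem on (PGF) and proves its upper bounds, and Section 4 proves the lower bounds. Section 5 contains the applications, and Section 6 concludes. A planar packing estimate is proved in the appendix.

## 2 Study of descent under an angle condition

### 2.1 The secant slope

We call $(x,\xi)$ *admissible* on $[0,T]$ if $x$ and $f\circ x$ are absolutely continuous, $\xi$ is measurable, and $\xi(t)\in\partial f(x(t))$ a.e. By [9, Lemma 3.3], the absolute continuity of $f\circ x$ is automatic when $x\in H^1$ and $\xi\in L^2$.

A time $t\in(0,T)$ is *regular* if $x$ and $f\circ x$ are differentiable at $t$, and all the relations assumed almost everywhere hold at $t$. At such a time, the subgradient inequality on both sides of $t$ gives $\frac{d}{dt}f(x(t))=\langle\xi(t),\dot x(t)\rangle$.

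The idea is to look at the trajectory from its endpoint, and to follow the slope of the chord joining the current point to that endpoint on the graph of $f$. Convexity forces the record values of this slope to occur in different directions.

**Lemma 2.1** *Let $(x,\xi)$ be admissible and $M>0$. Suppose that $|\partial f|(x(0))\le M$, and that $\langle\xi,\dot x\rangle\le0$ a.e. on $\{\|\xi\|>M\}$. Let $\tau$ be a regular time such that $\dot x(\tau)\neq0$ and*

$$H:=-\frac{\langle\xi(\tau),\dot x(\tau)\rangle}{\|\dot x(\tau)\|}>M.\tag{2.1}$$

*Then there is a set $U$ of full measure in $(M,H)$ with the following property. To each $u\in U$ correspond a regular time $t_u$ and a unit vector $e_u$ such that, with $\xi_u=\xi(t_u)$,*

$$\langle\xi_u,e_u\rangle\ge u,\tag{2.2}$$

$$\langle\xi_u-ue_u,\dot x(t_u)\rangle>0,\tag{2.3}$$

$$u'-u\le\langle\xi_{u'},e_{u'}-e_u\rangle\qquad\text{for } u<u'\text{ in }U.\tag{2.4}$$

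**Proof.** Set $F(t)=f(x(t))-f(x(\tau))$ and $\rho(t)=\|x(t)-x(\tau)\|$. Where $\rho>0$, set

$$h=\frac F\rho,\qquad e=\frac{x-x(\tau)}{\rho}.$$

Convexity gives $F(0)\le M\rho(0)$, and $h\le\langle\xi,e\rangle$ at regular times. Moreover $h(t)\to H$ as $t\uparrow\tau$. Hence there is a last time $t_0\in[0,\tau)$ at which $F\le M\rho$.

On $(t_0,\tau)$ we have $F>M\rho$. Since $F$ vanishes wherever $\rho$ does, it follows that $\rho>0$ there, and that $\|\xi\|\ge h>M$ a.e. So $F$ is nonincreasing on $[t_0,\tau]$. In particular $F(t_0)>0$, $\rho(t_0)>0$ and $h(t_0)=M$. The function $h$ is locally absolutely continuous on $[t_0,\tau)$, and at regular times

$$\rho\,\dot h=\langle\xi-he,\dot x\rangle .$$

Let $Z$ be the set of times in $(t_0,\tau)$ that are not regular or at which $\dot h=0$. The measure of $h(Z)$ is at most $\int_Z|\dot h|=0$. Put $U=(M,H)\setminus h(Z)$. For $u\in U$, let $t_u$ be the first time after $t_0$ at which $h=u$, and put $e_u=e(t_u)$. Then $t_u$ is regular and $\dot h(t_u)>0$. This gives (2.2) and (2.3).

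Let $u<u'$. Then $t_u<t_{u'}$, so

$$\rho':=\rho(t_{u'})=\frac{F(t_{u'})}{u'}\le\frac{F(t_u)}{u}=\rho(t_u).$$

The point $y=x(\tau)+\rho'e_u$ therefore lies on the segment $[x(\tau),x(t_u)]$. Convexity on this segment and the subgradient inequality at $x(t_{u'})$ give

$$u\rho'\ge f(y)-f(x(\tau))\ge u'\rho'+\rho'\langle\xi_{u'},e_u-e_{u'}\rangle .$$

This is (2.4). ■

### 2.2 The maximum principle: continuous time

For $0<c\le1$, set

$$P=\lfloor(1+4/c)^n\rfloor,\qquad C(n,c)=c^{-1}(2/c)^P .$$

By comparison of volumes, a family of unit vectors with mutual distances at least $c/2$ has at most $P$ elements.

**Theorem 2.1** *Let $(x,\xi)$ be admissible, $0<c\le1$ and $\delta\ge0$. Suppose that, for a.e. $t$ with $\|\xi(t)\|>\delta$,*

$$\dot x(t)\ne0\quad\text{and}\quad-\langle\xi(t),\dot x(t)\rangle\ge c\,\|\xi(t)\|\,\|\dot x(t)\|.\tag{2.5}$$

*Then*

$$\|\xi\|_{L^\infty(0,T)}\le C(n,c)\max\{|\partial f|(x(0)),\delta\}.$$

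*The same bound holds for $|\partial f|(x(t))$ at every $t\in[0,T]$.*

**Proof.** We may assume that the initial slope is finite. Take $M>\max\{|\partial f|(x(0)),\delta\}$, and let $\tau$ be a regular time with $\|\xi(\tau)\|>M$. The number $H$ defined in (2.1) satisfies $H\ge c\|\xi(\tau)\|$. So it suffices to prove $H\le2^PM$.

Suppose that $H>2^PM$. Since $U$ has full measure, there is $\theta>M$ such that the $P+1$ levels $\theta,2\theta,\dots,2^P\theta$ belong to $U$. At each such level $u$, (2.2) gives $\|\xi_u\|>\delta$. Then (2.5) and (2.3) give

$$c\|\xi_u\|\|\dot x(t_u)\|\le-\langle\xi_u,\dot x(t_u)\rangle<u\|\dot x(t_u)\|,$$

so $\|\xi_u\|\le u/c$. For two such levels $u<u'$, (2.4) yields

$$\frac{u'}2\le u'-u\le\frac{u'}c\|e_{u'}-e_u\|.$$

We have found $P+1$ unit vectors with mutual distances at least $c/2$, a contradiction. The last assertion follows from the lower semicontinuity of the slope. ■

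### 2.3 The maximum principle: discrete time

**Theorem 2.2** *Let $\xi_k\in\partial f(x_k)$ for $0\le k\le N$, and let $0<c\le1$, $\delta\ge0$. Suppose that, for each $k\ge1$ with $\|\xi_k\|>\delta$,*

$$x_k\neq x_{k-1}\quad\text{and}\quad f(x_{k-1})-f(x_k)\ge c\,\|\xi_k\|\,\|x_k-x_{k-1}\|.\tag{2.6}$$

*Then $\|\xi_N\|\le C(n,c)\max\{\|\xi_0\|,\delta\}$.*

**Proof.** Take $M>\max\{\|\xi_0\|,\delta\}$ and suppose that $\|\xi_N\|>C(n,c)M$. Set $F_k=f(x_k)-f(x_N)$ and $\rho_k=\|x_k-x_N\|$. When $\rho_k>0$, set $h_k=F_k/\rho_k$ and $e_k=(x_k-x_N)/\rho_k$. Convexity gives $h_k\le\|\xi_k\|$, and (2.6) gives $h_{N-1}>(2/c)^PM$.

Let $k_*<N$ be the last index with $F_k\le M\rho_k$. It exists because this inequality holds at $k=0$. For $k_*<k<N$ we have $\rho_k>0$ and $\|\xi_k\|\ge h_k>M$, so (2.6) applies. Thus $F_k$ decreases for $k_*\le k\le N$, and $0<h_{k_*}\le M$.

If $k_*<k<N$ and $h_k\ge h_{k-1}$, then

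$$c\|\xi_k\|\|x_k-x_{k-1}\|\le h_{k-1}\rho_{k-1}-h_k\rho_k\le h_{k-1}(\rho_{k-1}-\rho_k)\le h_{k-1}\|x_k-x_{k-1}\|.$$

Hence $\|\xi_k\|\le h_{k-1}/c$ at such an index.

For $0\le i\le P$, put $u_i=(2/c)^iM$, and let $k_i$ be the first index after $k_*$ with $h_k>u_i$. By the preceding estimate,

$$u_i<h_{k_i}\le\|\xi_{k_i}\|\le u_i/c .$$

For $i<j$ it follows that $h_{k_i}\le u_j/2$, that $k_i<k_j$, and that $\rho_{k_j}\le\rho_{k_i}$. The last paragraph of the proof of Lemma 2.1 now gives

$$\frac{u_j}2\le h_{k_j}-h_{k_i}\le\langle\xi_{k_j},e_{k_j}-e_{k_i}\rangle\le\frac{u_j}c\|e_{k_j}-e_{k_i}\|.$$

Again we obtain $P+1$ unit vectors with mutual distances at least $c/2$, which is impossible. ■

### 2.4 Dependence on the dimension

All our examples use the following construction. Given a Lipschitz path $z$ and $\nu>0$, put

$$x(t)=(1-t)\,z(\theta),\quad \theta=-\nu\log(1-t),\qquad\text{so that}\quad\dot x(t)=-z(\theta)+\nu z'(\theta).\tag{2.7}$$

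If $f$ is positively homogeneous of degree one, then $\partial f(x(t))=\partial f(z(\theta))$ for $t<1$.

**Proposition 2.1** *Let $c\le1/15$ and $m=\lfloor\exp((n-1)/100)\rfloor\ge2$. The constant in Theorem 2.1 cannot be smaller than $2^{m-1}$.*

**Proof.** By Hoeffding's inequality, two independent normalized random sign vectors in $\mathbb R^{n-1}$ have a scalar product larger than $1/5$ in absolute value with probability at most $2\exp(-(n-1)/50)$. Hence there are unit vectors $w_1,\dots,w_m\in\mathbb R^{n-1}$ with $|\langle w_i,w_j\rangle|\le1/5$ for $i\ne j$. Set

$$z_k=(w_k,1),\qquad q_k=(w_k,-1/5),\qquad f(x)=\max_k2^k\langle q_k,x\rangle .$$

Let $z\in[z_k,z_{k+1}]$. Then $\langle q_j,z\rangle\le0$ for $j\notin\{k,k+1\}$, while $\langle q_k+q_{k+1},z\rangle\ge2/5$. So every $\xi\in\partial f(z)$ satisfies

$$\langle\xi,z\rangle=f(z)\ge2^k/5,\qquad\|\xi\|\le2^{k+1}\sqrt{26}/5 .$$

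Since $\|z\|\le\sqrt2$, the cosine of the angle between $\xi$ and $z$ is at least $1/(2\sqrt{52})>1/15$. Apply (2.7) to the polygonal path through $z_1,\dots,z_m$. For small $\nu$, condition (2.5) holds with $\delta=0$. The gradient is $2q_1$ at the start and $2^mq_m$ near the end. ■

## 3 Study of the perturbed gradient flow (PGF)

For $\mu>0$, (PGF) is invariant under the scaling

$$(f,x,\xi,g)\mapsto(\mu^2f(\cdot/\mu),\ \mu x,\ \mu\xi,\ \mu g).$$

Consequently, if $\|g\|_{L^\infty}\le\delta$ with $\delta>0$, and $M\ge\max\{|\partial f|(x(0)),\delta\}$, then

$$\|\xi\|_{L^\infty(0,T)}\le\mathcal A_n(\delta/M)\,M.\tag{3.1}$$

The same bound holds for $|\partial f|(x(t))$ at every $t$. The function $\mathcal A_n$ is nondecreasing, and a linear $f$ shows that $\mathcal A_n\ge1$.

**Theorem 3.1** *For $0<\varepsilon\le1$, the following properties hold.*

*(i) (maximal $L^\infty$-regularity) $\mathcal A_n(\varepsilon)\le2^{12n}+1$ for every $n$.*

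*(ii) (dimension one) $\mathcal A_1(\varepsilon)=1$.*

*(iii) (dimension two) $\mathcal A_2(\varepsilon)\le\sqrt{(1+2\pi\varepsilon)^2+\varepsilon^2}$, and $\mathcal A_2(\varepsilon)=1+2\pi\varepsilon+o(\varepsilon)$ as $\varepsilon\to0$.*

*(iv) (dimension three) There are absolute constants $c_1,c_2>0$ such that, for all sufficiently small $\varepsilon$,*

$$\frac{c_1}{\log^2(1/\varepsilon)}\le\mathcal A_3(\varepsilon)-1\le\frac{c_2}{\log^2(1/\varepsilon)}.$$

*(v) (higher dimensions) $\mathcal A_n(\varepsilon)\ge\exp(\lfloor n/4\rfloor/800)$ for $n\ge4$.*

*The lower bounds in (iv) and (v) remain valid if $f$ is required to be coercive and of class $C^\infty$, with a Lipschitz gradient.*

**Proof of the upper bounds.** Consider a solution with $|\partial f|(x(0))\le1$ and $\|g\|\le\varepsilon$ a.e. Where $\|\xi\|>1$, we have $\langle\xi,\dot x\rangle\le\|\xi\|(\varepsilon-\|\xi\|)<0$.

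Let $\tau$ be a regular time with $\|\xi(\tau)\|>1$, and define $H>0$ by the formula in (2.1). The vectors $\xi(\tau)$ and $g(\tau)$ have the same component orthogonal to $\dot x(\tau)$. Therefore

$$\|\xi(\tau)\|^2\le H^2+\varepsilon^2,\qquad\text{and}\qquad\|\xi(\tau)\|=H\ \text{ if }n=1.\tag{3.2}$$

It remains to bound $H$. We may assume $H>1$ and apply Lemma 2.1 with $M=1$.

For $u\in U$, write $\xi_u=(u+b_u)e_u+w_u$ with $w_u\perp e_u$. By (2.2), $b_u\ge0$. Substituting $\dot x=g-\xi$ in (2.3) gives

$$b_u(u+b_u)+\|w_u\|^2\le\varepsilon b_u+\varepsilon\|w_u\|.$$

Since $u\ge\varepsilon$, we obtain $b_u^2+\|w_u\|^2\le\varepsilon\|w_u\|$. Hence $\|w_u\|\le\varepsilon$ and $b_u\le\varepsilon/2$. For $u<u'$, inequality (2.4) reads

$$u'-u\le(u'+b_{u'})\big(1-\langle e_u,e_{u'}\rangle\big)+\langle w_{u'},e_{u'}-e_u\rangle .$$

The last term is at most $\varepsilon\min\{1,\|e_u-e_{u'}\|\}$. We deduce the two inequalities

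$$\langle e_u,e_{u'}\rangle\le\frac{u+3\varepsilon/2}{u'}\le\frac52\,\frac u{u'},\tag{3.3}$$

$$u'-u\le u'\|e_u-e_{u'}\|^2+\varepsilon\|e_u-e_{u'}\|.\tag{3.4}$$

*Item (i).* Suppose that $H>2^{12n}$. Then $U$ contains $m=12n+1$ consecutive terms of a geometric progression with ratio $2$. Let $G$ be the Gram matrix of the corresponding vectors $e_u$.

By (3.3), $G_{ij}\le\frac52\,2^{-|i-j|}$ for $i\ne j$. So the positive entries of each row have sum at most $6$. The sum of all entries of $G$ is nonnegative, and $|G_{ij}|\le1$. Hence

$$\sum_{i,j}G_{ij}^2\le\sum_{i,j}|G_{ij}|\le12m.$$

Since $G$ has rank at most $n$, the Cauchy–Schwarz inequality for its eigenvalues gives

$$m^2=(\operatorname{tr}G)^2\le n\operatorname{tr}(G^2)\le12nm.$$

This is a contradiction. Thus $H\le2^{12n}$, and (3.2) concludes.

*Item (ii).* Here $e_u=\pm1$, so two distinct levels share the same vector. This contradicts (3.4). Hence $H\le1$.

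*Item (iii).* Cut the unit circle into $k$ equal arcs. By (3.4), the levels $u$ for which $e_u$ lies in a given arc form a set of diameter at most $H(2\pi/k)^2+2\pi\varepsilon/k$. These $k$ sets cover $U$, so

$$H-1\le\frac{4\pi^2H}{k}+2\pi\varepsilon.$$

Let $k\to\infty$ and use (3.2).

*Item (iv).* Let $\varepsilon\le1/2$ and $A=\min\{H,2\}-1$. For $u,u'\in U\cap(1,1+A)$, (3.4) gives

$$|u-u'|\le3\|e_u-e_{u'}\|^2+\varepsilon^2/4.$$

Choose $m=\lceil A/\varepsilon^2\rceil$ levels $u_1,\dots,u_m$ in $U\cap(1,1+A)$ forming an arithmetic progression with step $\varepsilon^2$. Then

$$\|e_{u_i}-e_{u_j}\|^2\ge\varepsilon^2|i-j|/4 .$$

The exponential map at a point of the unit sphere is a $1$-Lipschitz surjection from the closed planar disk of radius $\pi$ onto the sphere. Choose a preimage of each $e_{u_i}$ and multiply it by $2/\varepsilon$. We obtain points $p_i\in\mathbb R^2$ with $\|p_i-p_j\|^2\ge|i-j|$, forming a set of diameter at most $4\pi/\varepsilon$.

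If $A\ge\varepsilon$, then $m\ge1/\varepsilon\ge2$, and Theorem A.1 gives $\sqrt m\log m\le C/\varepsilon$ with $C$ absolute. Hence $A\le m\varepsilon^2\le C^2/\log^2(1/\varepsilon)$. In all cases,

$$A\le\max\{\varepsilon,\ C^2/\log^2(1/\varepsilon)\}.$$

For small $\varepsilon$ this forces $A<1$, so $A=H-1$. We conclude with (3.2). ■

## 4 A dual approach to the lower bounds

We first choose the set that the gradient is to visit. We then take for $f$ its support function, and read off the perturbation from the equation.

### 4.1 Dimension two

Fix $0<\Theta<2\pi$. For $0\le\theta\le\Theta$, set

$$e(\theta)=(\cos\theta,\sin\theta),\qquad z(\theta)=(1+\varepsilon\theta)e(\theta),\qquad p(\theta)=z(\theta)+\varepsilon e'(\theta),$$

and let $f(x)=\max_\theta\langle p(\theta),x\rangle$. If $\theta$ and $\theta-s$ belong to $[0,\Theta]$, then

$$\langle p(\theta)-p(\theta-s),e(\theta)\rangle=\big(1+\varepsilon(\theta-s)\big)(1-\cos s)+\varepsilon(s-\sin s).$$

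The ratio $|s-\sin s|/(1-\cos s)$ is bounded for $0<|s|\le\Theta$. So the right-hand side is nonnegative when $\varepsilon$ is small, which means that $p(\theta)\in\partial f(z(\theta))$.

Use (2.7) with $\xi=p(\theta)$. The perturbation is $g=\varepsilon e'(\theta)+\nu z'(\theta)$. Scale by $\mu=(1+\varepsilon^2)^{-1/2}$. The initial slope is then at most $1$, and for small $\nu$ the perturbation has norm at most $\varepsilon$. Therefore, for small $\varepsilon$,

$$\mathcal A_2(\varepsilon)\ge\frac{1+\Theta\varepsilon}{\sqrt{1+\varepsilon^2}}.$$

Since $\Theta<2\pi$ is arbitrary, Theorem 3.1(iii) is proved.

### 4.2 From sets of gradients to trajectories

**Lemma 4.1** *Let $\Gamma\subset\{p\in\mathbb R^n:\|p\|\ge1\}$ be compact and connected. Let $0<\kappa\le1$ and $0<\ell\le1/8$, and suppose that*

$$\langle q-p,p\rangle\le-\kappa\|q-p\|^2\qquad\text{for all }p,q\in\Gamma\text{ with }\|p-q\|\ge\ell.\tag{4.1}$$

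*Set $\omega=2\ell/\kappa$ and*

$$f_\Gamma(x)=\max\Big\{\tfrac12\|x\|,\ \max_{q\in\Gamma}\langle q,x\rangle\Big\}.$$

*Then, for any $p^-,p^+\in\Gamma$, (PGF) with $f=f_\Gamma$ has a solution, for some $T$ and $g$, such that*

$$|\partial f|(x(0))\le\|p^-\|+\omega,\qquad\|g\|_{L^\infty}\le2\omega,\qquad\|\xi\|\ge\|p^+\|-\omega\ \text{ on an interval}.$$

*The same holds for a suitable mollification of $f_\Gamma$. In particular, if $2\omega\le1$,*

$$\mathcal A_n(2\omega)\ge\frac{\|p^+\|-\omega}{\|p^-\|+\omega}.\tag{4.2}$$

**Proof.** We first show that

$$p\in\Gamma,\ \|z-p\|\le2\ell\quad\Longrightarrow\quad\partial f_\Gamma(z)\subset\overline B(p,\omega).\tag{4.3}$$

We have $\langle p,z\rangle\ge\|p\|-\frac14>\frac12\|z\|$. So $\partial f_\Gamma(z)$ is the convex hull of the points $q\in\Gamma$ that maximize $\langle q,z\rangle$. For such a point, either $\|q-p\|<\ell\le\omega$, or

$$0\le\langle q-p,z\rangle\le-\kappa\|q-p\|^2+2\ell\|q-p\|.$$

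In both cases $\|q-p\|\le\omega$, which proves (4.3).

Since $\Gamma$ is connected, it contains points $p_0=p^-,p_1,\dots,p_m=p^+$, with $m\ge1$ and $\|p_{i+1}-p_i\|\le\ell$. Let $z:[0,m]\to\mathbb R^n$ be the piecewise affine path with $z(i)=p_i$. Define $x$ by (2.7) with $\nu=1$. Let $\xi(t)$ be the element of least norm in $\partial f_\Gamma(x(t))$, and set $g=\dot x+\xi$.

For $\theta\in[i,i+1]$, (4.3) shows that $\xi$ is within $\omega$ of both $p_i$ and $p_{i+1}$. Hence

$$\|g\|\le\|\xi-p_i\|+\|p_i-z\|+\|z'\|\le\omega+2\ell\le2\omega.$$

The estimates at the two ends also follow from (4.3), and scaling gives (4.2).

Finally, convolve $f_\Gamma$ with a smooth probability density supported in $\overline B(0,\ell\exp(-m))$. The result is convex, coercive and smooth, with a Lipschitz gradient. By homogeneity, its gradient at $x(t)$ is an average of gradients of $f_\Gamma$ at points within $\ell$ of $z(\theta)$. So (4.3) gives the same estimates. ■

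We will check (4.1) by the following criterion. Let $p=Re$ and $q=R'e'$, where $e,e'$ are unit vectors, and suppose that $s=|\log(R'/R)|\le1$. Then

$$2\langle q-p,p\rangle=R'^2-R^2-\|p-q\|^2,\qquad|R'^2-R^2|=2RR'\sinh s\le4RR's .$$

Therefore

$$8RR's\le\|p-q\|^2\quad\Longrightarrow\quad\langle q-p,p\rangle\le-\tfrac14\|p-q\|^2.\tag{4.4}$$

Since $\|p-q\|^2\ge RR'\|e-e'\|^2$, the hypothesis of (4.4) holds whenever $s\le\|e-e'\|^2/8$.

### 4.3 Arcs of Osgood and Whitney type

Write $\mathbf 0=(0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$.

**Lemma 4.2** *Let $d\in\{2,3\}$ and $0<\eta\le1/5$. Set*

$$N=3^d,\qquad\rho=(1-2\eta)/3,\qquad\Lambda=\max\{1,\ 1/(N\rho^2)\}.$$

*For every $k\ge0$ there are a polygonal arc $K_k\subset[0,1]^d$ from $\mathbf 0$ to $\mathbf 1$ and a continuous function $\psi_k:K_k\to[0,1]$ such that $\psi_k(\mathbf 0)=0$, $\psi_k(\mathbf 1)=1$ and*

$$|\psi_k(y)-\psi_k(y')|\le\max\big\{N^{-k},\ \eta^{-2}\Lambda^k\|y-y'\|^2\big\}\qquad(y,y'\in K_k).\tag{4.5}$$

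**Proof.** Order the words of $\{0,1,2\}^d$ recursively. For words of length one, the list is $0,1,2$. To increase the length by one, write the list with $0$ appended, then the reversed list with $1$ appended, then the list with $2$ appended. By induction, the list runs from $0\dots0$ to $2\dots2$, and consecutive words differ in one digit. The successive changes are alternately of the types $0\leftrightarrow1$ and $1\leftrightarrow2$, starting with the first type.

Put

$$s_0(t)=\rho t,\qquad s_1(t)=2\rho+\eta-\rho t,\qquad s_2(t)=1-\rho+\rho t.$$

Let $a_1\dots a_d$ be the word with number $i\in\{0,\dots,N-1\}$. Define $S_i(y)=(s_{a_l}(y_l))_l$ if $i$ is even, and $S_i(y)=(s_{a_l}(1-y_l))_l$ if $i$ is odd. The maps $S_i$ are similarities of ratio $\rho$, and the cubes $Q_i=S_i([0,1]^d)$ are disjoint. Moreover $S_0(\mathbf 0)=\mathbf 0$ and $S_{N-1}(\mathbf 1)=\mathbf 1$.

By the alternation property, for $1\le i<N$ the segment $L_i=[S_{i-1}(\mathbf 1),S_i(\mathbf 0)]$ has length $\eta$ and crosses the gap between $Q_{i-1}$ and $Q_i$ perpendicularly. Call the sets $Q_i$ and $L_i$ *pieces*. Two distinct pieces meet only if one is a segment and the other is one of the two cubes that it joins. All pieces are boxes whose vertices have coordinates in

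$$\{0,\ \rho,\ \rho+\eta,\ 2\rho+\eta,\ 2\rho+2\eta,\ 1\}.$$

Since $\rho\ge\eta$, disjoint pieces are at distance at least $\eta$.

Let $K_0=[\mathbf 0,\mathbf 1]$, with $\psi_0$ affine. Define

$$K_{k+1}=\bigcup_iS_i(K_k)\cup\bigcup_iL_i,\qquad\psi_{k+1}(S_iy)=\frac{i+\psi_k(y)}N,\qquad\psi_{k+1}=\frac iN\ \text{ on }L_i .$$

Inequality (4.5) is clear for $k=0$. Assume it for $k$, and let $y,y'\in K_{k+1}$. There is nothing to prove if $\|y-y'\|\ge\eta$, or if both points lie on the same $L_i$.

Otherwise, one point lies in a cube $Q_i$, and the other lies in $Q_i$ or on a segment attached to it. In the latter case, replace that point by the endpoint of the segment in $Q_i$, which is its projection onto $Q_i$. This preserves its value and does not increase the distance between the two points. Both points now lie in $S_i(K_k)$, so

$$|\psi_{k+1}(y)-\psi_{k+1}(y')|\le N^{-1}\max\{N^{-k},\ \eta^{-2}\Lambda^k\rho^{-2}\|y-y'\|^2\}.$$

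This proves (4.5) for $k+1$. ■

We carry these arcs to the unit sphere of $\mathbb R^{d+1}$ by the map

$$e(y)=\Big(y/2,\ \sqrt{1-\|y\|^2/4}\Big),\qquad\text{which satisfies}\quad\|y-y'\|\le2\|e(y)-e(y')\|.$$

### 4.4 Dimension three

Take $d=2$, $k\ge5$ and $\eta=1/k$. Then $\Lambda^k=(1-2/k)^{-2k}\le166$. Set

$$a=\frac1{6000k^2},\qquad\Gamma=\{\exp(a\psi_k(y))\,e(y):\ y\in K_k\}.$$

For two points of $\Gamma$, in the notation of (4.4), inequality (4.5) gives

$$s\le\max\{a9^{-k},\ \|e-e'\|^2/8\}.$$

If $s\le a9^{-k}$, then $8RR's\le9^{-k}$. So in both cases (4.4) applies as soon as $\|p-q\|\ge3^{-k}$. Thus (4.1) holds with $\kappa=1/4$ and $\ell=3^{-k}$. By (4.2), for large $k$,

$$\mathcal A_3(16\cdot3^{-k})\ge\frac{\exp(a)-8\cdot3^{-k}}{1+8\cdot3^{-k}}\ge1+\frac1{12000k^2}.$$

Since $\mathcal A_3$ is nondecreasing, the lower bound in Theorem 3.1(iv) follows.

### 4.5 Dimension at least four

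Take $d=3$ and $\eta=\rho=1/5$. Then $N\rho^2=27/25$, so $\Lambda=1$. A subsequence of the graphs of the $\psi_k$ converges in the Hausdorff metric to a compact connected set. By (4.5), this set is the graph of a function whose increments are at most $25\|y-y'\|^2$.

Passing to the sphere, we obtain a compact connected set $K$ of unit vectors of $\mathbb R^4$, a function $\psi:K\to[0,1]$, and points $e^-,e^+\in K$ such that

$$\psi(e^-)=0,\qquad\psi(e^+)=1,\qquad|\psi(e)-\psi(e')|\le100\|e-e'\|^2 .$$

Let $J=\lfloor n/4\rfloor$, and choose mutually orthogonal four-dimensional subspaces $E_0,\dots,E_{J-1}$ of $\mathbb R^n$. Place a copy $K^j$ of $K$ in each $E_j$, with marked points $e_j^\pm$. For $j<J-1$, join $e_j^+$ to $e_{j+1}^-$ by a quarter of a great circle. The union $\Sigma$ of these sets and arcs is compact and connected. Define $\Psi=j+\psi$ on $K^j$, and $\Psi=j+1$ on the arc that leaves $e_j^+$.

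We claim that, for $e,e'\in\Sigma$,

$$\langle e,e'\rangle>0\quad\Longrightarrow\quad|\Psi(e)-\Psi(e')|\le100\|e-e'\|^2.\tag{4.6}$$

If a point of $\Sigma$ has a nonzero component in $E_j$, then this component, once normalized, is a point of $K^j$ with the same value of $\Psi$. Suppose that $\langle e,e'\rangle>0$ and $\Psi(e)\neq\Psi(e')$. The two points do not lie on the same arc, so there is exactly one $j$ for which both have a nonzero component in $E_j$. The normalized components $\hat e,\hat e'$ satisfy $\langle\hat e,\hat e'\rangle\ge\langle e,e'\rangle$. Hence $\|\hat e-\hat e'\|\le\|e-e'\|$, and (4.6) follows.

Now set

$$\Gamma=\{\exp(\Psi(e)/800)\,e:\ e\in\Sigma\}.\tag{4.7}$$

Let $p,q\in\Gamma$. If $\langle p,q\rangle>0$, then (4.6) and (4.4) give $\langle q-p,p\rangle\le-\frac14\|p-q\|^2$. If $\langle p,q\rangle\le0$, then $\langle q-p,p\rangle\le-1$, while $\|p-q\|\le2\exp(J/800)$. So (4.1) holds for every $\ell$, with $\kappa=\frac14\exp(-J/400)$.

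The set $\Gamma$ contains points of norms $1$ and $\exp(J/800)$. Letting $\ell\to0$ in (4.2) proves item (v). The assertion on smooth functions follows from Lemma 4.1. This completes the proof of Theorem 3.1. ■

**Remark 4.1** The set (4.7) does not depend on $\ell$. For $n\ge4$, a single Lipschitz, coercive, convex function $f_\Gamma$ therefore exhibits the amplification under arbitrarily small perturbations.

## 5 Applying the maximum principle

### 5.1 Pointwise convergence rates for (PGF)

Remark 2.1 of [2] asks for rates under the sole assumption $g\in L^1$. No pointwise rate holds in that generality. Indeed, take $f(x)=x^2/2$ on $\mathbb R$, and let $x(\cdot)$ be a sum of disjoint translates of a smooth bump, with positive summable amplitudes. Then $g=\dot x+x$ is integrable, and spacing the bumps far enough apart defeats any prescribed rate.

In finite dimension, the only further information needed is the recent size of $g$.

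**Theorem 5.1** *Suppose that $\operatorname{argmin}f\ne\emptyset$. Let $x$ solve (PGF) on $[0,\infty)$, with $g$ locally bounded. Then, for $0\le s<t$,*

$$|\partial f|(x(t))\le\mathcal A_n(1)\left(\frac{\operatorname{dist}(x(s),\operatorname{argmin}f)}{t-s}+2\|g\|_{L^\infty(s,t)}\right).$$

*If moreover $g\in L^1(0,\infty)$, then, as $t\to\infty$,*

$$|\partial f|(x(t))\le o(1/t)+2\mathcal A_n(1)\|g\|_{L^\infty(t/2,t)} .$$

**Proof.** For the first inequality we may take $s=0$. Let $x_*$ be the minimizer nearest to $x(0)$, and put $D=\|x(0)-x_*\|$ and $\delta=\|g\|_{L^\infty(0,t)}$. Convexity gives

$$\frac d{d\tau}\,\frac12\|x-x_*\|^2\le-(f(x)-\min f)+\|g\|\,\|x-x_*\|.\tag{5.1}$$

Hence $\|x(\tau)-x_*\|\le D+\delta\tau$. The usual energy $\mathcal E(\tau)=\tau(f(x)-\min f)+\frac12\|x-x_*\|^2$ therefore satisfies

$$\dot{\mathcal E}\le-\tau\|\xi\|(\|\xi\|-\delta)+\delta(D+\delta\tau).$$

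Let $\mu$ be the essential infimum of $\|\xi\|$ on $(0,t)$. If $\mu>\delta$, integration gives

$$0\le2\mathcal E(t)\le(D+\delta t)^2-t^2(\mu-\delta)^2.$$

So $\mu\le D/t+2\delta$ in all cases. For every $M>D/t+2\delta$, there is thus a time before $t$ at which the slope is at most $M$. Applying (3.1) from that time proves the first inequality.

Suppose that $g\in L^1$. By (5.1), the distance from $x(\tau)$ to each minimizer has a limit, and $f(x)-\min f$ is integrable. Some cluster point is therefore a minimizer, and the trajectory converges to it. It remains to take $s=t/2$. ■

In particular, the unperturbed rate $o(1/t)$ persists for all integrable errors that are $o(1/t)$, without any smoothness of $f$.

### 5.2 The threshold effect in (DRYAD)

Let $\beta,\gamma,r>0$ and $\varphi=r\|\cdot\|$. We consider (DRYAD) with a nonsmooth objective whose subgradient is evaluated with a locally bounded error $g$:

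$$\gamma y+\partial\varphi(y)+\xi-g\ni0,\qquad y=\dot x+\beta(\xi-g),\qquad\xi\in\partial f(x).\tag{5.2}$$

Solutions are understood to be locally in $H^1$. We say that the friction is *locked* when $y=0$. The system is then the perturbed gradient flow $\dot x=\beta(g-\xi)$.

**Corollary 5.1** *The solutions of (5.2) have the following properties.*

*(i) Suppose that $f$ is bounded from below and that $\limsup_{t\to\infty}\|g(t)\|<r/(1+\mathcal A_n(1))$. Along every global solution, the friction is locked a.e. after a finite time.*

*(ii) Let $n\le3$ and $0<r_0<r$. There is $\delta>0$, depending only on $r_0$ and $r$, such that the friction is locked a.e. whenever $|\partial f|(x(0))\le r_0$ and $\|g\|_{L^\infty}\le\delta$.*

*(iii) Let $n\ge4$ and $r\exp(-\lfloor n/4\rfloor/800)<r_0<r$. There is a Lipschitz, coercive, convex $f$ with the following property. For every $\delta>0$, there are an error with $\|g\|_{L^\infty}\le\delta$ and a solution with $|\partial f|(x(0))\le r_0$ for which the friction is unlocked on a set of positive measure.*

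**Proof.** Solving the first relation of (5.2) for $y$ gives

$$y=\frac1\gamma\Big(1-\frac r{\|\xi-g\|}\Big)_+(g-\xi).$$

So the friction is locked exactly when $\|\xi-g\|\le r$. Moreover $\dot x=\lambda\,(g-\xi)$, where $\lambda\in[\beta,\beta+1/\gamma]$ is a function of $\|\xi-g\|$. The bi-Lipschitz change of time $d\tau=\lambda\,dt$ transforms solutions of (5.2) into solutions of (PGF), and conversely. It does not change the values taken by $\xi$ and $g$. We may therefore argue on (PGF).

(i) Choose $\delta'<\delta<r/(1+\mathcal A_n(1))$ such that $\|g\|\le\delta'$ for large times. If $\|\xi\|>\delta$ a.e. on a half-line, then eventually $\frac d{dt}f(x)\le-\delta(\delta-\delta')$, which contradicts the lower bound on $f$. So the slope is at most $\delta$ at arbitrarily large times. From one such time on, (3.1) gives $\|\xi-g\|\le(\mathcal A_n(1)+1)\delta<r$.

(ii) By Theorem 3.1, $\mathcal A_n(\varepsilon)\to1$ as $\varepsilon\to0$. Choose $\delta\le r_0$ such that $r_0\mathcal A_n(\delta/r_0)+\delta\le r$ for $n\le3$, and apply (3.1).

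(iii) Choose $\mu$ with $r\exp(-\lfloor n/4\rfloor/800)<\mu<r_0$. Take $f=\mu f_\Gamma$, with $\Gamma$ given by (4.7). Apply Lemma 4.1 with $\ell$ small, and scale by $\mu$. ■

### 5.3 Doubly nonlinear systems with anisotropic friction

**Corollary 5.2** *Let $B(t)$ be measurable matrices with $\langle B(t)v,v\rangle\ge\gamma\|v\|^2$ and $\|B(t)\|\le\gamma'$, where $\gamma>0$. Let $\varphi$ be convex and $R$-Lipschitz, and let $g$ be bounded. Every $H^1$ solution of*

$$B(t)\dot x+\partial\varphi(\dot x)+\partial f(x)\ni g$$

*with finite initial slope satisfies*

$$\|\dot x\|_{L^\infty}\le C\big(|\partial f|(x(0))+R+\|g\|_{L^\infty}\big),$$

*where $C$ depends only on $n$, $\gamma$ and $\gamma'$.*

**Proof.** We have $B\dot x+\xi=w$, with $\xi\in\partial f(x)$ and $\|w\|\le\delta_0:=R+\|g\|_{L^\infty}$. In particular $\xi\in L^2$, so $(x,\xi)$ is admissible. If $\|\xi\|>4\delta_0\gamma'/\gamma$, then $\gamma'\|\dot x\|\ge\frac34\|\xi\|$, and

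$$-\langle\xi,\dot x\rangle\ge(\gamma\|\dot x\|-\delta_0)\|\dot x\|\ge\frac\gamma{2\gamma'}\|\xi\|\|\dot x\|.$$

Theorem 2.1 bounds $\xi$, and $\gamma\|\dot x\|\le\|\xi\|+\delta_0$. ■

### 5.4 The last iterate of descent algorithms

Attouch, Bolte and Svaiter [4] isolated the conditions

$$f(x_k)+a\|x_k-x_{k-1}\|^2\le f(x_{k-1}),\qquad\xi_k\in\partial f(x_k),\quad\|\xi_k\|\le b\|x_k-x_{k-1}\|,\tag{5.3}$$

with $a,b>0$. Under the usual smoothness and step size assumptions, they hold for forward-backward, regularized Gauss–Seidel and cyclic proximal gradient methods [4, 8].

**Corollary 5.3** *Let $f(x_0)<\infty$, let (5.3) hold for all $k\ge1$, and put $c=\min\{1,a/b\}$. Then*

$$\|\xi_N\|\le C(n,c)\min_{1\le k\le N}\|\xi_k\|\qquad\text{for all }N\ge1 .$$

*If $(x_k)$ is bounded and $\operatorname{argmin}f\neq\emptyset$, then $\|\xi_N\|=O(1/N)$.*

**Proof.** Conditions (5.3) imply (2.6) with $\delta=0$. Theorem 2.2, started at any index $k\ge1$, gives the first assertion.

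Set $\Delta_k=f(x_k)-\min f$. Let $D>0$ bound the distances from the $x_k$ to a minimizer. Convexity gives $\Delta_k\le D\|\xi_k\|$, so

$$\Delta_{k-1}-\Delta_k\ge\frac a{b^2}\|\xi_k\|^2\ge\mu\Delta_k^2,\qquad\mu=\frac a{b^2D^2}.$$

As long as $\Delta_k>0$, it follows that $1/\Delta_k-1/\Delta_{k-1}\ge\mu/(1+\mu\Delta_0)$. Hence $\Delta_k=O(1/k)$. Summing the first inequality over $N/2<k\le N$ gives $\min_{k\le N}\|\xi_k\|^2=O(1/N^2)$, and the first assertion concludes. ■

**Remark 5.1** Persistent errors are covered as well. Let $\nabla f$ be $L$-Lipschitz, and consider

$$x_k=x_{k-1}-sv_k,\qquad0<s\le1/L,\qquad\|v_k-\nabla f(x_{k-1})\|\le\delta_0.$$

Then $\|\nabla f(x_k)\|\le2\|v_k\|+\delta_0$, and $f(x_{k-1})-f(x_k)\ge s\|v_k\|(\frac12\|v_k\|-\delta_0)$. So (2.6) holds with $c=1/9$ and $\delta=9\delta_0$. Therefore

$$\|\nabla f(x_N)\|\le C(n,1/9)\max\Big\{\min_{k\le N}\|\nabla f(x_k)\|,\ 9\delta_0\Big\},$$

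with a constant independent of $L$, $s$ and $N$.

## 6 Conclusion

In finite dimension, convexity and an angle condition keep a small gradient small, up to a constant, in continuous and in discrete time. For the perturbed gradient flow, this constant is exponential in the dimension, and it tends to one with the perturbation exactly when $n\le3$. This determines the dimensions in which the threshold effect of (DRYAD) is stable under small errors, uniformly in the objective.

Three questions remain open. We have not identified the exponential growth rate of $\mathcal A_n$, or the leading constant in dimension three. We also do not know the optimal order of $C(n,c)$ when $c$ is close to one.

## A A packing estimate in the plane

Comparing areas of disks gives the lower bound $\sqrt m$, up to a constant, in the following theorem. The additional logarithm produces the rate in dimension three.

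**Theorem A.1** *There is an absolute constant $c_0>0$ with the following property. If $m\ge2$ and $p_1,\dots,p_m\in\mathbb R^2$ satisfy $\|p_i-p_j\|^2\ge|i-j|$ for all $i,j$, then the diameter $D$ of these points satisfies*

$$D\ge c_0\sqrt m\,\log m.$$

**Proof.** For $1\le k\le m$, define

$$W_k(y)=\min_i\big(|i-k|+8\|y-p_i\|^2\big),\qquad y\in\mathbb R^2.$$

The sets $\{W_k<s\}$ are finite unions of disks, and $|W_k-W_l|\le|k-l|$.

Fix $y$. Let $p_j$ be a point nearest to $y$, at distance $d$, and let $i$ attain the minimum in $W_k(y)$. Then $|i-j|\le\|p_i-p_j\|^2\le4\|y-p_i\|^2$. Consequently

$$|j-k|+4\|y-p_i\|^2\le W_k(y)\le|j-k|+8d^2 .$$

It follows that $W_k(y)\ge|j-k|+4d^2$ and $\|y-p_i\|\le\sqrt2\,d$. In particular, for a.e. $y$,

$$\|\nabla W_k(y)\|=16\|y-p_i\|\le23d.$$

Put $b=1+4d^2$. If $W_k(y)\ge1$, then $W_k(y)\ge(b+|j-k|)/2$. Also

$$\sum_{l\in\mathbb Z}(b+|l|)^{-3/2}\le b^{-3/2}+4b^{-1/2}\le5b^{-1/2}.$$

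Hence, for a.e. $y$,

$$\sum_{k:\,W_k(y)\ge1}\frac{\|\nabla W_k(y)\|}{W_k(y)^{3/2}}\le23d\cdot2^{3/2}\cdot5b^{-1/2}\le163.\tag{A.1}$$

For $s>0$, define

$$\lambda(s)=\frac1s\min_k\operatorname{area}\{W_k<s\}.$$

The set $\{W_k<s\}$ contains a disk of radius $\sqrt{s/8}$, so $\lambda\ge\pi/8$. Let $1\le\sigma\le m$. The coarea formula and the isoperimetric inequality give, for every $k$,

$$\int_{\{1<W_k<\sigma\}}\frac{\|\nabla W_k\|}{W_k^{3/2}}\,dy=\int_1^\sigma\frac{\operatorname{length}\{W_k=s\}}{s^{3/2}}\,ds\ge\sqrt{4\pi}\int_1^\sigma\sqrt{\lambda(s)}\,\frac{ds}s.\tag{A.2}$$

Choose $l$ such that $\operatorname{area}\{W_l<2\sigma\}=2\sigma\lambda(2\sigma)$. There are at least $\sigma$ indices $k\in\{1,\dots,m\}$ with $|k-l|\le\sigma$. For each of them, $\{W_k<\sigma\}\subset\{W_l<2\sigma\}$. Summing (A.2) over these indices and using (A.1), we obtain

$$\lambda(2\sigma)\ge\frac{\sqrt{4\pi}}{326}\int_1^\sigma\sqrt{\lambda(s)}\,\frac{ds}s\ge\frac1{100}\int_1^\sigma\sqrt{\lambda(s)}\,\frac{ds}s.\tag{A.3}$$

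We claim that $\lambda(s)\ge(\log s)^2/800^2$ on $[1,2m]$. This holds on $[1,4]$ because $\lambda\ge\pi/8$. If it holds on $[1,\sigma]$ with $2\le\sigma\le m$, then (A.3) and $\log(2\sigma)\le2\log\sigma$ give

$$\lambda(2\sigma)\ge\frac{(\log\sigma)^2}{160000}\ge\frac{(\log2\sigma)^2}{800^2}.$$

The claim follows by induction on dyadic intervals.

Finally, every point of $\{W_1<m\}$ lies within $\sqrt{m/8}$ of some $p_i$, and $\sqrt{m/8}\le\sqrt{m-1}\le D$. So this set is contained in a disk of radius $2D$. Therefore

$$4\pi D^2\ge m\lambda(m)\ge\frac{m(\log m)^2}{800^2}.\qquad■$$
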